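# Double Thompson Sampling and the Minimax Regret of Finite Stochastic Games at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner plays an unknown average-reward stochastic game for $T$ rounds against an arbitrary opponent. The game has $S$ states, $A$ actions for the learner, $B$ observed actions for the opponent, and bias span at most $H$. We show that, up to logarithmic factors and at every horizon, the minimax regret is

$$
\Psi=\min\Big\{T,\ \ (H^2SA)^{1/3}T^{2/3},\ \ \sqrt{HSA\min\{S,B\}\,T}\Big\}.
$$

The lower bound assumes $A\ge2$ and $H\ge16\log_2S$, with $S$ above an absolute constant. Our main algorithm samples twice: it draws Dirichlet posterior samples from two disjoint halves of the data, and then draws the half on which to plan. It runs in polynomial time and has worst-case regret $\tilde O(\sqrt{HSABT})$ with no additive term. Given no span bound, it has regret $\tilde O(\sqrt{DSABT})$ in games of unknown diameter $D$. For $B=1$ this improves by a factor $\sqrt D$ the bound stated for double Thompson sampling by Shi et al. (2022).

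## 1 Introduction

In online reinforcement learning, an agent must earn reward from a system whose dynamics it discovers only by acting. In a stochastic game, part of the exploration is out of its hands, because an opponent helps decide which transitions it sees. We ask how much reward this costs as a function of $S,A,B,T$ and the bias span $H$, which is at most the diameter $D$.

Most known answers rest on optimism. For Markov decision processes (MDPs, $B=1$), Jaksch et al. (2010) proved an upper bound $\tilde O(DS\sqrt{AT})$ and a lower bound $\Omega(\sqrt{DSAT})$. Zhang and Ji (2019) and Boone and Zhang (2024) reached $\tilde O(\sqrt{HSAT})$ for large $T$. The best worst-case bound we know is $\tilde O(\sqrt{HSAT}+HS^2A)$ (Zamir et al., 2026), which is optimal once $T\ge HS^3A$. Zhang et al. (2024) removed such burn-in periods for layered episodic MDPs.

For games of finite diameter, Wei et al. (2017) obtained $\tilde O((DS^2ABT^2)^{1/3})$. Bounds free of $B$ are due to Cravic et al. (2023) for average reward, and to Tian et al. (2021) and Liu et al. (2026) for episodic games. The last of these has square-root growth and holds for a stronger benchmark than the value.

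Thompson sampling replaces confidence sets by random draws. Ouyang et al. (2017) proved Bayesian regret $\tilde O(HS\sqrt{AT})$ for MDPs, and Jafarnia-Jahromi et al. (2024) proved $\tilde O(HS\sqrt{ABT})$ for games. Optimistic variants have worst-case guarantees in MDPs (Agrawal and Jia, 2017; Tiapkin et al., 2022), and Goo and Hong (2026) established the minimax Bayesian rate in episodic MDPs. Shi et al. (2022) added a second sampling step and stated the bound $\tilde O(D\sqrt{SAT})$ in a model with a single action set. The calculation in their appendix ends at order $DS\sqrt{AT}$, and we use none of their lemmas.

This paper proves three results, which together give the rate $\Psi$.

1. A new double sampling algorithm has regret $\tilde O(\sqrt{HN_TT})$, where $N_T\le SAB$ counts the triples $(s,a,b)$ actually visited (Theorem 4.5). This gains a factor $\sqrt{HS}$ over the Bayesian bound for games, and holds in the worst case. For MDPs it removes the term $HS^2A$.
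2. A second algorithm ignores the opponent's actions and attains $\tilde O(S\sqrt{HAT})$ or $\tilde O((H^2SA)^{1/3}T^{2/3})$ (Theorem 4.6).
3. No algorithm does better than $\Psi$, up to logarithms, even against a known oblivious opponent (Theorem 4.7).

The main difficulty in the first result is that the planned value function depends on the data used to evaluate it. With a simulator, a leave-one-out argument removes this dependence (Agarwal et al., 2020). Online, one must also take a union bound over sampling schedules (Zhang et al., 2024). That requires the errors at different triples to concentrate jointly, which layers provide and cycles obstruct. Our second sampling step restores joint concentration (Lemma 4.3). The use of subsampling is similar in spirit to Blanc (2023).

## 2 Preliminaries

### 2.1 Notations

At a triple $x=(s,a,b)$, the game produces an outcome $y=(r,s')\in[0,1]\times\mathcal S$ with unknown law $\theta_x$. For $U\in\mathbb R^{\mathcal S}$ put $U[y]=r+U(s')$. Write $\theta_xU$ and $\sigma_x^2(U)$ for the mean and variance of $U[y]$ under $\theta_x$. Let $\operatorname{sp}(U)=\max U-\min U$, and let $\operatorname{val}$ denote the value of a matrix game in which $a$ maximizes and $b$ minimizes.

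We fix $\delta\in(0,1/2]$ and put $\ell=\lceil\log_2 2T\rceil$ and $\iota=\log(4SABT/\delta)$. The letters $C,c$ denote positive absolute constants that may change between lines.

### 2.2 Problem Setting

In round $t$ both players see $s_t$ and choose $a_t,b_t$ simultaneously. The learner then sees $b_t,r_t,s_{t+1}$. The opponent may know the game, the algorithm and the entire past, including the learner's past random draws. Let $x_t=(s_t,a_t,b_t)$, and let $\mathcal F_t$ contain everything up to the draw of $a_t$, including $b_t$ but not $a_t$.

**Assumption 2.1 (Bias span).** There are $J\in[0,1]$ and $h\in\mathbb R^{\mathcal S}$ with $\operatorname{sp}(h)\le H$, where $H\ge1$, such that

$$
J+h(s)=\operatorname{val}\,[\theta_{s,a,b}h]_{a,b}\qquad\text{for all }s. \tag{1}
$$

Then $J$ is the value of the average-reward game, and the regret is

$$
\mathrm{Reg}_T=TJ-\sum_{t=1}^Tr_t .
$$

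The game has *diameter at most* $D\ge1$ if the learner can reach any given state from any other in expected time at most $D$, whatever the opponent does. This has two standard consequences.

First, Assumption 2.1 holds with $H=D$. Indeed, the discounted values satisfy $V_\gamma(s)\ge(1-(1-\gamma)D)V_\gamma(z)\ge V_\gamma(z)-D$ for all $s,z$. Any limit point of $((1-\gamma)\min V_\gamma,\,V_\gamma-\min V_\gamma)$ as $\gamma\to1$ solves (1).

Second, for each state $z$ there is $d_z\in[0,D]^{\mathcal S}$ with $d_z(z)=0$ and

$$
\operatorname{val}\,[\theta_{s,a,b}(-d_z)]_{a,b}\ge1-d_z(s)\qquad\text{for }s\ne z. \tag{2}
$$

To see this, take the increasing limit of the minimax expected truncated hitting times of $z$, and use that rewards are nonnegative.

Since $\mathrm{Reg}_T\le T$, our upper bounds are trivial when $H>T$. Their proofs assume $H\le T$.

## 3 Method

Let $m=\lceil36\log(4SAB\ell(S+1)/\delta)\rceil$. The outcomes observed at each triple $x$ are cut, in order, into *blocks* $(x,0),(x,1),\dots$. Block $(x,j)$ has two *halves*, and each half consists of $m$ *batches* of $n=2^j$ outcomes. Only blocks with $2mn\le T$ matter, so there are at most $\ell$ per triple.

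For a batch $y_1,\dots,y_n$, draw $(w_0,\dots,w_n)$ uniformly from the probability simplex. This is a Dirichlet posterior sample, for a prior with unit mass on the fictitious outcome "reward 1, then the best state". Each half defines the map

$$
F(U)=\max_{\text{batches of the half}}\Big\{w_0(1+\max U)+\sum_{i=1}^nw_iU[y_i]\Big\}. \tag{3}
$$

The fictitious outcome follows Tiapkin et al. (2022). Optimism through independent batches follows Cassel et al. (2024) and Cassel and Rosenberg (2026).

> **Algorithm 1: Split double Thompson sampling**
>
> **Input:** $T$, $\delta$, and a clipping level, either $H$ or $\infty$.
>
> For each episode:
> 1. For each triple $x$, toss a fresh fair coin to select a half of its latest complete block, and let $F_x$ be the map (3) of that half. If $x$ has no complete block, let $F_x(U)=1+\max U$.
> 2. Compute $U$ by the update rule (4).
> 3. At each visited state $s$, play a maximin strategy of the matrix $[F_{s,a,b}(U)]_{a,b}$.
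> 4. As soon as some block is completed, draw its Dirichlet weights, once and for all, and end the episode.

### 3.1 Update Rule

Let $(\mathcal LU)(s)=\operatorname{val}[F_{s,a,b}(U)]_{a,b}$. Let $\Gamma V=\min\{V,\min V+H\}$, or $\Gamma V=V$ if the clipping level is $\infty$. The vector $U$ solves

$$
(1+1/T)\,U=\Gamma\mathcal LU. \tag{4}
$$

Span clipping is due to Fruit et al. (2018). Zamir et al. (2026) also solve a clipped equation with effective horizon $T$.

### 3.2 A Second Method for Opponents with Many Actions

The second algorithm estimates no transitions. It keeps a target reward $g$ and a vector $U$, and runs a sequential test at each state. When a test fails, a subroutine called the *locator* revises $U$. Appendix A gives two locators. To *reset* a state $s$ means to set $L(s,a)=1$ for all $a$.

> **Algorithm 2: Testing and locating**
>
> **Input:** $T,\delta,H$, a tolerance $\epsilon\in(0,1]$, a rate $\eta\le1/(32H)$, and a locator. Put $\delta_1=\delta/(2AT)$ and $G=1$.
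>
> Split time into stages $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$. In each stage try the targets $g=G-2^i/T$, $i=0,1,\dots$, in turn. Each target starts a fresh locator, which chooses $U$ and resets all states. In round $t$:
> 1. Draw $a_t$ with probability proportional to $1/L(s_t,a)$.
> 2. Put $\psi_t=r_t+U(s_{t+1})-U(s_t)-g+\epsilon$, and multiply $L(s_t,a_t)$ by $1-\eta\psi_t$.
> 3. If $\min_aL(s_t,a)>1/\delta_1$, send the locator an *alarm* at $s_t$. If the locator gives up, abandon $g$ and take the next target.
>
> At the end of a stage, set $G$ to the last target abandoned in it, if any. If a nonpositive target is ever abandoned, play arbitrarily from then on.

## 4 Main Results

In the analysis of Algorithm 1, either Assumption 2.1 holds and the clipping level is $H$, or the diameter is at most $D$ and the clipping level is $\infty$. In the second case we write $H=D$.

### 4.1 Convergence of the Update Rule

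The maps $F_x$, $\operatorname{val}$ and $\Gamma$ are monotone and commute with adding constants. They are therefore nonexpansive in the maximum norm, and $\frac T{T+1}\Gamma\mathcal L$ is a monotone contraction. It maps $[0,T]^{\mathcal S}$ to itself, so (4) has a unique solution, which lies in that cube.

Iteration from zero reaches accuracy $1/T$ in $O(T\log 2T)$ steps, each solving $S$ matrix games. Playing from this approximation loses at most $2/T$ per round in the exact matrix game. It adds at most $2$ to the regret bound, and we ignore it.

**Lemma 4.1 (Optimism).** With probability at least $1-\delta/2$, in every episode

$$
\operatorname{sp}(U)\le H\qquad\text{and}\qquad\mathcal LU\ge U+J-H/T. \tag{5}
$$

*Proof.* We use two published facts.

- If $X$ is a sum of independent nonnegative variables with means at most 1, then $\Pr(X<\mathbb EX+1)\ge1/13$ (Feige, 2006).
- A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume (Grünbaum, 1960).

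Fix $V\in\mathbb R^{\mathcal S}$ and a batch at $x$. The variables $X_i=1+\max V-V[y_i]$ are nonnegative with a common mean $\mu$. The batch's term in (3) is at least $\theta_xV$ exactly when $\sum_{i\ge1}w_iX_i\le\mu$. This is certain if $\mu=0$. Otherwise, by the first fact, it holds at the centroid $w_i=1/(n+1)$ with probability at least $1/13$. By the second, it holds for random $w$ with probability at least $1/(13e)>1/36$.

So a half fails to satisfy $F(V)\ge\theta_xV$ with probability at most $e^{-m/36}$. With probability at least $1-\delta/2$, no half fails for $V=h$ or, in the diameter case, for any $V=-d_z$. The default map $1+\max V$ never fails. We work on this event.

Let $V=h-\max h+TJ$. By (1), $\Gamma\mathcal LV\ge J+V\ge(1+1/T)V$. Monotonicity gives $U\ge V\ge TJ-H$. Hence $\mathcal LU\ge U+U/T\ge U+J-H/T$.

With clipping, the span bound is immediate. Without it, let $z$ maximize $U$, and let $u=\min(U+d_z)$ be attained at $s$. If $s=z$, then $u=U(z)$. If $s\ne z$, then $U\ge u-d_z$ and (2) give

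$$
(1+1/T)U(s)=(\mathcal LU)(s)\ge u+1-d_z(s)=U(s)+1,
$$

so $u\ge U(s)\ge T\ge U(z)$. In both cases $U\ge U(z)-D$. ∎

### 4.2 Regret Bound Analysis

The first lemma is deterministic and serves both algorithms. It is a pathwise form of the usual total variance argument.

**Lemma 4.2.** Let $R\ge1$, and let $U_t\in[0,R]^{\mathcal S}$ be constant on each of at most $M$ intervals partitioning $\{1,\dots,T\}$. Let $|g_t|\le2$ and $\psi_t=r_t+U_t(s_{t+1})-U_t(s_t)-g_t$. Suppose that $0<\eta\le1/(8R)$ and that

$$
-\sum_t\alpha_t\psi_t\le\eta\sum_t\psi_t^2+\Xi \tag{6}
$$

holds both for $\alpha_t=1$ and for $\alpha_t=U_t(s_t)/R$. Then

$$
\sum_t(g_t-r_t)\le2RM+60\eta RT+2\Xi .
$$

*Proof.* Let $E$ be the right side of (6), and let $\Delta_t=U_t(s_{t+1})-U_t(s_t)$. Then $|\Delta_t-\psi_t|\le3$. Telescoping on each interval gives

$$
\sum_t\Delta_t^2=\sum_t\big(U_t(s_{t+1})^2-U_t(s_t)^2\big)-2\sum_tU_t(s_t)\Delta_t\le R^2M+2RE+6RT .
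$$

Hence $\sum_t\psi_t^2\le2R^2M+4RE+30RT$. Substituting into the definition of $E$ gives $E\le RM/2+60\eta RT+2\Xi$. Finally, $\sum_t(g_t-r_t)=\sum_t\Delta_t-\sum_t\psi_t\le RM+E$. ∎

The next lemma explains the coins. Each score in it has a light tail when the other arguments are held fixed, but the scores may depend on one another arbitrarily.

**Lemma 4.3 (Decoupling by random halves).** Let $\xi_{i,0},\xi_{i,1}$, $1\le i\le k$, be independent random elements, the two with the same $i$ having the same law. For $\mathbf c\in\{0,1\}^k$ write $\xi_{\mathbf c}=(\xi_{i,c_i})_i$. Let $Z_1,\dots,Z_k$ be nonnegative functions such that, for all $i$ and all fixed values $u_j$,

$$
\mathbb E\exp Z_i(u_1,\dots,u_{i-1},\xi_{i,0},u_{i+1},\dots,u_k)\le\Lambda .
$$

For $0<\beta\le1/2$ and uniform $\mathbf c$, define the function of $\xi$

$$
\bar Z_i=\max\{z:\Pr\nolimits_{\mathbf c}(Z_i(\xi_{\mathbf c})\ge z)\ge\beta\},
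$$

and put $\chi=\log(2/\beta)$. Then

$$
\mathbb E\exp\Big(\frac1{32\chi}\sum_i(\bar Z_i-\chi)\Big)\le(1+\Lambda)^k .
$$

*Proof.* Let $I$ contain each index independently with probability $q=1/(8\chi)$. Let $\rho\in\{0,1\}^k$ be uniform and independent of $I$ and $\xi$. For $i\in I$, let $Y_i$ be the average of $e^{Z_i(\xi_{\mathbf c})}$ over all $\mathbf c$ with

$$
c_i=1-\rho_i\qquad\text{and}\qquad c_j=\rho_j\ \text{ for }j\in I\setminus\{i\}.
$$

For $i\notin I$ put $Y_i=0$. Condition on $I$, on $\rho$, and on all elements other than $\xi_{i,1-\rho_i}$, $i\in I$. Then each $Y_i$ with $i\in I$ depends only on $\xi_{i,1-\rho_i}$ and has mean at most $\Lambda$. Therefore

$$
\mathbb E\prod_i(1+Y_i)\le(1+\Lambda)^k. \tag{7}
$$

Now fix $\xi$ and $i$. Choose a bit $e$ with $\Pr_{\mathbf c}(Z_i\ge\bar Z_i\mid c_i=e)\ge\beta$. Let $\mathcal G$ be the set of values of the other $k-1$ bits for which $Z_i\ge\bar Z_i$ when $c_i=e$. Let $\mathbf g$ be uniform on $\mathcal G$, and put $I'=I\setminus\{i\}$.

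By the chain rule, as in Shearer's lemma, the entropy of $\mathbf g_{I'}$ is at least $\sum_{j\in I'}\operatorname{Ent}(g_j\mid\mathbf g_{<j})$. Averaging over $I'$ gives

$$
\mathbb E_{I'}\operatorname{KL}(\mathbf g_{I'}\,\|\,\text{uniform})\le q\log(1/\beta)\le1/8 .
$$

Let $\varphi$ be the density of $\mathbf g_{I'}$ with respect to the uniform law, evaluated at $\rho_{I'}$. Pinsker's inequality gives $\mathbb E(1-\varphi)_+\le1/4$, so $\Pr(\varphi\ge1/2)\ge1/2$.

The event $\{i\in I,\ \rho_i=1-e\}$ is independent of $\varphi$ and has probability $q/2$. When both events occur, $Y_i\ge\beta\varphi\,e^{\bar Z_i}\ge e^{\bar Z_i-\chi}$. Thus

$$
\mathbb E_{I,\rho}\log(1+Y_i)\ge\tfrac q4(\bar Z_i-\chi).
$$

Sum over $i$, exponentiate, and apply Jensen's inequality and (7). ∎

Let $U_t$ be the vector in use in round $t$. With the maps of that round, put

$$
e_t=\big(F_{x_t}(U_t)-\theta_{x_t}U_t\big)_+,\qquad\sigma_t^2=\sigma_{x_t}^2(U_t),\qquad\delta_0=\frac{\delta}{10(\ell+1)} .
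$$

Recall that $N_T$ is the number of distinct triples among $x_1,\dots,x_T$.

**Lemma 4.4 (Total estimation error).** Fix $0<\lambda\le1/(8H)$. With probability at least $1-2\delta_0$, if $\operatorname{sp}(U_t)\le H$ for all $t$, then

$$
\sum_te_t\le2\lambda\sum_t\sigma_t^2+CN_T\iota^4/\lambda .
$$

*Proof.* We may draw in advance the sequence of outcomes at each triple and all Dirichlet weights. Let $\xi_{i,0},\xi_{i,1}$ be the outcomes and weights of the two halves of block $i$. These elements are independent. We may also suppose that each episode tosses a coin for every complete block.

*Step 1: a fixed vector.* For a half at $x$ with batch size $n$, define

$$
z(V)=(n+1)\lambda\big(F(V)-\theta_xV-2\lambda\sigma_x^2(V)\big)_+ .
$$

Fix $V$ with $\operatorname{sp}(V)\le H+2$ and one batch. Put $v_0=1+\max V-\theta_xV$ and $v_j=V[y_j]-\theta_xV$, so that $|\lambda v_j|\le1/2$.

Write $w_j=E_j/\sum_{j'} E_{j'}$ with independent standard exponentials $E_j$. Their sum is independent of $w$ and has mean $n+1$. By Jensen's inequality and the bound $(1-u)^{-1}\le1+u+2u^2$ for $|u|\le1/2$,

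$$
\mathbb Ee^{(n+1)\lambda\sum_jw_jv_j}\le\mathbb Ee^{\lambda\sum_jE_jv_j}=\mathbb E\prod_{j=0}^n\frac1{1-\lambda v_j}\le2e^{2n\lambda^2\sigma_x^2(V)} .
$$

Summing over the batches gives $\mathbb Ee^{z(V)}\le1+2m$.

*Step 2: leaving one half out.* Fix the maps at all triples other than $x$, and let $U$ solve (4). Let $U^q$ solve (4) with $F_x$ replaced by the constant $q$. It does not depend on the half at $x$. Nonexpansiveness gives

$$
(1+1/T)\|U^q-U^{q'}\|_\infty\le\max\{\|U^q-U^{q'}\|_\infty,\ |q-q'|\},
$$

so $q\mapsto U^q$ is 1-Lipschitz. Moreover $U=U^q$ for $q=F_x(U)\in[0,T+1]$.

Hence $\|U-U^q\|_\infty\le1/T$ for some $q$ in a fixed grid of at most $3T^2$ points. If $\operatorname{sp}(U)\le H$, then $\operatorname{sp}(U^q)\le H+2$ and $|\sigma_x^2(U)-\sigma_x^2(U^q)|\le4H/T$. Since $n+1\le T$, it follows that $z(U)\le z(U^q)+1$. By Step 1,

$$
\mathbb E\exp\big(z(U)\mathbf 1\{\operatorname{sp}(U)\le H\}\big)\le30mT^2, \tag{8}
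$$

where the expectation is over the half at $x$ alone.

*Step 3: all schedules.* Let $\omega$ be a fixed list of $k\le T$ distinct blocks. Each prefix of $\omega$, together with a coin vector $\mathbf c$, defines a solution $U$ of (4): use at each triple the selected half of its last block in the prefix.

For a block $i$ in $\omega$, let $Z_i^\omega(\xi_{\mathbf c})$ be the maximum of $z(U)\mathbf 1\{\operatorname{sp}(U)\le H\}$ over the prefixes that use $i$. Here $z$ refers to the selected half of $i$. By (8), Lemma 4.3 applies with $\Lambda=30mT^3$. Take $\beta=\delta_0/T^2$. By Markov's inequality,

$$
\sum_{i\in\omega}\bar Z_i^\omega\le Ck\iota^2 \tag{9}
$$

except with probability $\delta_0(2SAB\ell)^{-k}$. There are at most $(SAB\ell)^k$ lists of length $k$. So (9) holds for all lists at once with probability at least $1-\delta_0$.

*Step 4: the actual run.* At the start of an episode, let $\omega'$ list the complete blocks in order of completion. The new coins are independent of $(\xi,\omega')$. For each $i\in\omega'$, they therefore give $Z_i^{\omega'}>\bar Z_i^{\omega'}$ with probability less than $\beta$. With probability at least $1-\delta_0$, this happens for no block in any episode.

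Let $\omega$ be the list of the last episode. Its length is at most $N_T\ell$. Each $\omega'$ is a prefix of $\omega$, so $\bar Z_i^{\omega'}\le\bar Z_i^\omega$. Thus, whenever $x_t$ uses a block $i$ of batch size $n$,

$$
e_t\le2\lambda\sigma_t^2+\frac{\bar Z_i^\omega}{(n+1)\lambda}.
$$

There are at most $4mn$ such rounds for each block. Each visited triple also has at most $2m$ rounds with no complete block, and in those $e_t\le2H$. Summing and using (9) proves the lemma. ∎

**Theorem 4.5.** Under Assumption 2.1, for every $T$ and every opponent, Algorithm 1 with clipping level $H$ satisfies, with probability at least $1-\delta$,

$$
\mathrm{Reg}_T\le C\iota^2\sqrt{HN_TT}\le C\iota^2\sqrt{HSABT}.
$$

With clipping level $\infty$, the same holds with $D$ in place of $H$ in every game of diameter at most $D$.

*Proof.* Let $\psi_t=r_t+U_t(s_{t+1})-U_t(s_t)-(J-H/T)$. Stop the supermartingales below at the start of the first episode that violates (5). By Lemma 4.1, there is no such episode with probability at least $1-\delta/2$.

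Before stopping, $|\psi_t|\le3H$ and $0\le e_t\le2H$. The maximin property and (5) give $\mathbb E[\psi_t+e_t\mid\mathcal F_t]\ge0$.

Fix $\lambda\le1/(80H)$, and let $\alpha_t$ be either $1$ or $(U_t(s_t)-\min U_t)/H$. The product $\prod_t(1-\lambda\alpha_t(\psi_t+e_t))$ is a nonnegative supermartingale. Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, with probability at least $1-\delta_0$,

$$
-\sum_t\alpha_t\psi_t\le2\sum_te_t+2\lambda\sum_t\psi_t^2+\frac{\log(1/\delta_0)}\lambda .
$$

Next, $\sigma_t^2\le\mathbb E[\psi_t^2\mid\mathcal F_t,a_t]$. Apply the inequality $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, valid for $X\in[0,1]$, conditionally to $X=\psi_t^2/(9H^2)$. With probability at least $1-\delta_0$,

$$
\sum_t\sigma_t^2\le2\sum_t\psi_t^2+18H^2\log(1/\delta_0).
$$

Together with Lemma 4.4, these bounds give (6) with $\eta=10\lambda$ and $\Xi=CN_T\iota^4/\lambda$. There are at most $1+N_T\ell$ episodes. Lemma 4.2, applied to $U_t-\min U_t$ with $R=H$, yields

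$$
\mathrm{Reg}_T\le C\big(\lambda HT+N_T\iota^4/\lambda\big).
$$

Each value of $\lambda$ costs failure probability $5\delta_0$. So with probability at least $1-\delta$, this holds for all $\lambda=2^{-j}/(80H)$ with $0\le j\le\ell$.

If $\iota^2\sqrt{HN_TT}\ge T$, there is nothing to prove. Otherwise one of these values is within a factor 2 of $\iota^2\sqrt{N_T/(HT)}/80$, and it gives the claim. ∎

The next theorem covers opponents with many actions. Its proof is in Appendix A.

**Theorem 4.6.** Let $\iota_0=\log(4SAT/\delta)$. Under Assumption 2.1, for every $T$ and every opponent, Algorithm 2 with the parameters of Appendix A satisfies, with probability at least $1-\delta$,

$$
\mathrm{Reg}_T\le
\begin{cases}
C\iota_0\,(H^2SA)^{1/3}T^{2/3}&\text{with the step locator},\\[2pt]
C\iota_0^3\,S\sqrt{HAT}&\text{with the volume locator}.
\end{cases}
$$

The matching lower bound is proved in Appendix B.

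**Theorem 4.7.** There is an absolute constant $S_0$ such that the following holds for all $S\ge S_0$, $A\ge2$, $B\ge1$, $H\ge16\log_2S$ and $T\ge1$. There is a fixed sequence of opponent actions such that, for every learner, some game of diameter at most $H$ gives

$$
\mathbb E\,\mathrm{Reg}_T\ge c\,\Psi/\log^2S .
$$

**Corollary 4.8 (Minimax regret).** In the range of Theorem 4.7, the minimax expected regret over games satisfying Assumption 2.1 lies between $c\Psi/\log^2S$ and $C\Psi\log^3(SAT)$. The same holds over games of diameter at most $H$.

*Proof.* The second class is contained in the first, so Theorem 4.7 gives both lower bounds. For the upper bound, take $\delta=1/(2T)$ and run the algorithm that corresponds to the smallest term of $\Psi$. Algorithm 1 is needed only when $B\le S$. ∎

## 5 Conclusion

Put $k=\min\{S,B\}$. If $k\le H$, the minimax regret is linear until $T\approx HSAk$ and of order $\sqrt{HSAkT}$ afterwards. If $k>H$, it passes through a $T^{2/3}$ regime, for $H^2SA\lesssim T\lesssim SAk^3/H$. Double sampling is optimal at every horizon when $B\le\min\{S,H\}$, which includes all MDPs.

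Several questions remain. Algorithm 1 and the step locator run in polynomial time, but we do not know how to implement the volume locator efficiently. Algorithm 2 needs a bound on the span. Algorithm 1 uses logarithmically many posterior samples per block, and our results say nothing about single-sample Thompson sampling. The logarithmic factors in the upper and lower bounds do not match.

## Appendix A. Regret Bound Analysis of Algorithm 2

Normalize $h$ to lie in $[0,H]^{\mathcal S}$. Call a state $s$ *tight* for $U$ if

$$
h(s)-U(s)\ge\max_{s'}\big(h(s')-U(s')\big)-\epsilon .
$$

A *locator with budget $M_0$* is a procedure that does not know $h$ and has the following properties.

- **(L1)** It keeps $U\in[0,4H]^{\mathcal S}$. After an alarm it either gives up or resets some states, including the alarmed one.
- **(L2)** Between consecutive resets of $s$, the coordinate $U(s)$ is constant and no other coordinate increases.
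- **(L3)** It makes at most $M_0$ resets in total.
- **(L4)** If no alarm is at a tight state, it never gives up.

**Lemma A.1 (Step locator).** There is a locator with budget $2SH/\epsilon$.

*Proof.* Start from $U\equiv H$. On an alarm at $s$, give up if $U(s)<\epsilon$. Otherwise lower $U(s)$ by $\epsilon$ and reset $s$. Properties (L1)–(L3) are clear. If $U\ge h$ and $s$ is not tight, then $U(s)-\epsilon>h(s)\ge0$. So $U\ge h$ is preserved, which proves (L4). ∎

The second locator cuts cones out of a set of candidate bias vectors, as Chen et al. (2024) do for contraction maps. Liu et al. (2026) also maintain candidate value vectors. Rebalancing all coordinates after every cut would cost an extra factor $S$ in the budget. We avoid this with graded thresholds, an idea from list labelling (Itai et al., 1981).

**Lemma A.2 (Volume locator).** There is a locator with budget $CS^2\log^2(2S)\log(2H/\epsilon)$.

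*Proof.* Maintain a set $\mathcal K$, initially $[0,2H]^{\mathcal S}$. Define the cell and the mass of a state by

$$
\mathcal C_s(U)=\{v:v(s)-U(s)=\max(v-U)\},\qquad\mu_s(U)=\operatorname{vol}(\mathcal K\cap\mathcal C_s(U)).
$$

The masses are continuous in $U$ and sum to $\operatorname{vol}\mathcal K$. If all are positive, then $\operatorname{sp}(U)\le2H$.

*Balanced vectors.* Some $U$ makes all masses equal (cf. Aurenhammer et al., 1998). Indeed, the convex function

$$
U\mapsto\int_{\mathcal K}\max(v-U)\,dv+\frac{\operatorname{vol}\mathcal K}S\sum_sU(s)
$$

is invariant under adding constants and coercive modulo constants. Its partial derivatives are $\operatorname{vol}\mathcal K/S-\mu_s(U)$, so a minimizer is balanced.

*Repairs.* Let $0<q\le\operatorname{vol}\mathcal K/S$, and consider the vectors $U'\le U$ with all masses at least $q$. This set is closed and contains a shifted balanced vector. It is also closed under coordinatewise maxima, because raising the other coordinates enlarges a state's cell. So it has a greatest element. To *repair to level $q$* means to replace $U$ by that element.

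A state lowered by a repair ends with mass exactly $q$, since otherwise it could be raised slightly. The cell of any other state can only shrink.

*The procedure.* Work in epochs. Start an epoch with a balanced $U$ having $\max U=4H$, and reset all states. Let $v_0$ be the volume of $\mathcal K$ at that time, and put

$$
\kappa=\frac{v_0}{4S},\qquad p=\lceil\log_22S\rceil,\qquad q_j=\kappa(1+j/p)\quad(0\le j\le p).
$$

On the $i$-th alarm of the epoch, at state $s$, delete $\mathcal C_s(U)$ from $\mathcal K$. Then take the first of these actions that applies:

- If $\operatorname{vol}\mathcal K<\epsilon^S$, give up.
- If $\operatorname{vol}\mathcal K\le v_0/2$, start a new epoch.
- Otherwise repair to level $q_j$, where $2^j$ is the largest power of 2 dividing $i$, and reset the lowered states.

Each alarm deletes volume at least $\kappa$. Repairs therefore occur only for $i<2S\le2^p$, and then $q_j\le2\kappa<\operatorname{vol}\mathcal K/S$.

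*Properties (L1), (L2), (L4).* The alarmed state has mass zero after the deletion, so the repair lowers it. Once a state has been lowered, its mass stays at most $2\kappa$ for the rest of the epoch. The total mass exceeds $2\kappa S$, so some state is never lowered in the epoch. That state has $U(s)\ge2H$, and hence $U\ge0$. This proves (L1), and (L2) holds by construction.

If $s$ is not tight, then $\mathcal C_s(U)$ misses the cube $h+[0,\epsilon]^{\mathcal S}$. This proves (L4).

*The budget.* Consider the deficits

$$
\Phi_j=\sum_s(q_j-\mu_s)_+=Sq_j-\operatorname{vol}\mathcal K+\sum_s(\mu_s-q_j)_+ .
$$

A deletion changes one mass, so it raises $\Phi_j$ by at most $2\kappa$. A repair to a level at most $q_j$ increases no term of the last sum, so it does not raise $\Phi_j$.

Suppose alarm $i$ triggers a repair to level $q_j$. After alarm $i-2^j$ was handled, or at the start of the epoch if $i=2^j$, we had $\Phi_{j+1}=0$. All repairs since then were to levels at most $q_j$. So $\Phi_{j+1}\le2^{j+1}\kappa$ after the present repair. Each state it lowered contributes $\kappa/p$ to $\Phi_{j+1}$, so there are at most $2^{j+1}p$ of them.

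An epoch has at most $2^{p-j-1}$ repairs to level $q_j$. It therefore makes at most $S+p^22^p\le S+4Sp^2$ resets. There are at most $1+S\log_2(2H/\epsilon)$ epochs. ∎

A *run* is the set of rounds spent at one state between one of its resets and the next, or the end of play.

**Lemma A.3.** With probability at least $1-\delta$, no alarm is raised at a tight state while $g\le J$, and every run satisfies

$$
-\sum_{t\in\text{run}}\psi_t\le\eta\sum_{t\in\text{run}}\psi_t^2+\frac{A\log(2/\delta_1^2)}\eta . \tag{10}
$$

*Proof.* All targets lie in $[-1,1]$, so $|\psi_t|\le7H$ and $|\eta\psi_t|\le1/2$. Let $\pi^*$ be a maximin strategy in (1) at $s$. If $s_t=s$ is tight and $g\le J$, then $\psi_t\ge r_t+h(s_{t+1})-h(s)-J$. Hence

$$
\sum_a\pi^*(a)\,\mathbb E[\psi_t\mid\mathcal F_t,a_t=a]\ge0 .
$$

The product of $L(s,a)$ and the probability of playing $a$ does not depend on $a$. So $\sum_a\pi^*(a)L(s,a)$ is a nonnegative supermartingale starting at 1, when stopped at the end of the run or as soon as $s$ is not tight.

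By (L2), a state that is tight at an alarm was tight throughout the run. At the alarm, the supermartingale exceeds $1/\delta_1$. By Ville's inequality this has probability at most $\delta_1$ per run, and there are at most $T$ nonempty runs.

Except with probability $AT\delta_1$, every action played had probability at least $\delta_1$. Before each round $\min_aL(s_t,a)\le1/\delta_1$. So the action played has weight at most $1/\delta_1^2$ before its update, and at most $2/\delta_1^2$ after it. At the end of a run,

$$
\sum_{t\in\text{run}}\log(1-\eta\psi_t)=\sum_a\log L(s,a)\le A\log(2/\delta_1^2).
$$

The inequality $\log(1-u)\ge-u-u^2$ now gives (10). ∎

**Proof of Theorem 4.6.** Work on the event of Lemma A.3. By (L4), every abandoned target exceeds $J$. So $G\ge J$ throughout, and the algorithm never resorts to arbitrary play. It uses at most $2\ell^2$ targets, and hence makes at most $M=2\ell^2M_0$ resets.

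Let $g_t$ be the target in round $t$. We claim that a stage ending in round $n$ with bound $G'$ satisfies

$$
\sum_{t\le n}g_t\ge n(G'-1/T).
$$

This is clear for $n=1$. Suppose the previous stage ended in round $\tau\ge n/2$ with bound $G\ge G'$. Every target of the present stage is at least $2G'-G-1/T$. By induction,

$$
\sum_{t\le n}g_t\ge\tau G+(n-\tau)(2G'-G)-\frac nT=nG'+(2\tau-n)(G-G')-\frac nT ,
$$

which proves the claim. In particular $\sum_{t\le T}g_t\ge TJ-1$.

By (L2), $U_t(s_t)$ is constant on each run, and every change of $U$ involves a reset. Weighted sums of (10) therefore give (6) with $R=4H$ and $\Xi=CMA\iota_0/\eta$. Lemma 4.2, with targets $g_t-\epsilon$, yields

$$
\mathrm{Reg}_T\le\epsilon T+C\big(\eta HT+MA\iota_0/\eta\big).
$$

Take $\eta=\frac1{32}\sqrt{MA\iota_0/(HT)}$. Then

$$
\mathrm{Reg}_T\le\epsilon T+C\sqrt{HAM_0T\iota_0^3}.
$$

Use $\epsilon=\iota_0(H^2SA/T)^{1/3}$ with Lemma A.1, and $\epsilon=1/T$ with Lemma A.2. If these choices give $\epsilon>1$ or $\eta>1/(32H)$, the claimed bound exceeds $T$ and holds for any play. ∎

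## Appendix B. Proof of the Lower Bound

The opponent plays action $j$ throughout phase $j$, and each phase hides a new best state-action pair. The routes to these pairs are disjoint, so one stationary policy is good in all phases. The pair of high- and low-reward states comes from Jaksch et al. (2010).

**Parameters.** Let $G=H/4$. Let $d$ be the largest integer with $d2^{d-1}\le S/2-2$, and let $W=2^{d-1}$. For $S\ge S_0$ we have $d\le\log_2S$, $dW\ge S/8$, $W\ge48$ and $G\ge2d$. With a small absolute constant $c_0$, put

$$
\epsilon=\frac{c_0\Psi}{Td^2},\qquad\Delta=6d\epsilon,\qquad n=\Big\lfloor\frac{GWA}{2\cdot10^6\,d\epsilon^2}\Big\rfloor,\qquad P=\Big\lceil\frac Tn\Big\rceil,\qquad u_j=\frac{3G}4-j\Delta .
$$

Then $n\ge cHSA/(d\epsilon)^2$. The three terms of $\Psi$ give

$$
\epsilon\le\frac{c_0}{d^2},\qquad(P-1)\Delta\le Cc_0^3H,\qquad P-1\le\frac{Cc_0^2\min\{S,B\}}{d^2}.
$$

For small $c_0$ we therefore have

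$$
\Delta\le\tfrac18,\quad n\ge d,\quad n\epsilon\ge4G,\quad P\le B,\quad(P-1)d\le\tfrac W2,\quad u_1,\dots,u_{P+1}\in\big[\tfrac G4,\tfrac{3G}4\big].
$$

The $P$ phases have $n$ rounds each, except that the last may be shorter.

**The hidden routes.** Take the butterfly graph with nodes $(k,w)$, where $0\le k<d$ and $w\in\{0,1\}^{d-1}$. From layer $k<d-1$, two edges lead to layer $k+1$, setting bit $k+1$ of $w$ to 0 or 1. There are $W^2$ routes from the first layer to the last, one for each pair of endpoints. Each node lies on $W$ of them.

Choose disjoint routes $\Pi_1,\dots,\Pi_P$ in turn. In phase $j$, call the nodes of $\Pi_1,\dots,\Pi_{j-1}$ *retired* and the other nodes *live*. At most $W^2/2$ routes meet a retired node. So some first-layer node $o_j$, chosen by a fixed rule, starts at least $W/2$ live routes. Choose $\Pi_j$ uniformly among these, and an action $a_j^*$ uniformly.

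The *special pair* of phase $j$ consists of the last node of $\Pi_j$ and $a_j^*$. Given the earlier choices, it is uniform over $K_j\ge WA/2$ candidates.

**The game.** The states are the butterfly nodes, two states $\top$ and $\bot$, and $S-2-dW\ge S/2$ navigation states. Number the states other than $\bot$ from $1$ to $S-1$, with the navigation states first. Play starts at $\bot$. Opponent actions beyond $P$ copy action $P$. Under opponent action $j\le P$ the rules are as follows.

- *Live node.* The reward is $1/2$. The state jumps to $\top$ with probability $u_j/G^2$, and to $\bot$ with probability $(G-u_j)/G^2$. Otherwise it follows the edge given by the parity of the learner's action. If there is no such edge, or it leads to a retired node, the state goes to $o_j$. At the special pair, probability $\Delta/G$ is moved from $\bot$ to $\top$.
- *Retired node.* The reward is $1/2$ and the state moves to $\top$.
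- *State $\top$.* Action 1 has reward 1. It moves to $o_j$ with probability $1/(2(G-u_j))$ and otherwise stays. Other actions have reward 0 and move to $\bot$.
- *State $\bot$.* The reward is 0. Action 1 moves to $o_j$ with probability $1/(2u_j)$. Other actions move to navigation state 1 with probability $1/(2G)$. Otherwise the state stays.
- *Navigation state $i$.* The reward is 0. The state moves to $2i$ or $2i+1$ according to the parity of the action, or to $\bot$ if that number exceeds $S-1$.

**The diameter is at most $H$.** The learner leaves the navigation states within $\log_2S+1$ steps. From a butterfly node it reaches $\{\top,\bot\}$ in expected time at most $G$, and $\bot$ one step later. From $\bot$ it reaches any state in expected time at most $2G+\log_2S$. The total is at most $4G=H$.

**The value is at least $1/2+\epsilon$.** Consider the policy that plays action 1 at $\top$ and $\bot$, follows each route $\Pi_i$, and plays $a_i^*$ at its end. It acts arbitrarily at other nodes, and it never enters the navigation states.

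Give a node index $i$ if it lies on $\Pi_i$, and index $P+1$ if it lies on no chosen route. Define

$$
f(\bot)=-2G\epsilon,\qquad f(\top)=G-2G\epsilon,\qquad f(v)=u_i+6k\epsilon\quad\text{for }v\text{ in layer }k\text{ with index }i.
$$

We check that $\mathbb E[r+f(s')]-f(s)\ge1/2+\epsilon$ under every opponent action $j$.

- At $\bot$ and $\top$, the left side equals $1/2+G\epsilon/u_j$ and $1/2+G\epsilon/(G-u_j)$, respectively.
- At a retired node $v$, we have $f(v)\le3G/4\le f(\top)-\epsilon$.
- At the last node $v$ of $\Pi_j$, we have $\mathbb Ef(s')=u_j-2\epsilon+\Delta=f(v)+4\epsilon$.
- Let $v$ be any other live node, in layer $k$ and with index $i\ge j$. If there is no jump, its successor has $f\ge u_i+6(k+1)\epsilon$. Indeed, the successor either lies in the next layer and has index at most $i$, or is $o_j$ with $j<i$. A jump has conditional mean $u_j-2G\epsilon$. Since $G\ge2d$,

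$$
\mathbb Ef(s')\ge u_i-2\epsilon+6(k+1)\epsilon\,(1-1/G)\ge f(v)+\epsilon .
$$

Telescoping shows that $J\ge1/2+\epsilon$.

**The learner's reward.** Let $\phi_j$ equal $0$ at $\bot$, $u_j$ at live nodes, and $G$ elsewhere. The rules show that, under opponent action $j$, every state and action satisfy

$$
\mathbb E[r+\phi_j(s')]-\phi_j(s)\le\tfrac12+\Delta\,\mathbf 1\{\text{special pair}\}.
$$

Let $X_j$ count the plays of the special pair in phase $j$. Since $\phi_1(\bot)=0$, telescoping within each phase gives

$$
\mathbb E\sum_tr_t\le\frac T2+(P-1)G+\Delta\sum_j\mathbb EX_j . \tag{11}
$$

Butterfly nodes have numbers above $S/2\ge2^d$, so they lie at depth at least $d$ in the navigation tree. Hence visits to the last layer are at least $d$ rounds apart, and the first comes after round $d$. A phase of length $n_j$ thus has at most $\nu_j$ such visits, where $\nu_1=n_1/d$ and $\nu_j=n_j/d+1$ for $j>1$. Note that $\nu_j\le2n/d$ and $\sum_j\nu_j\le2T/d$.

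Condition on the routes, special pairs and history of the phases before $j$. Their dynamics do not involve the special pair of phase $j$, so it is still uniform.

Let $Q$ be the law of phase $j$ with no special pair, and $Q_z$ its law with special pair $z$. Let $X^z$ count the plays of $z$. Bounding the divergence of one transition by its chi-square divergence gives

$$
\operatorname{KL}(Q\|Q_z)\le\frac{12\Delta^2}G\,\mathbb E_QX^z .
$$

Apply Pinsker's inequality, average over $z$, and use $\sum_zX^z\le\nu_j$. This gives

$$
\mathbb EX_j\le\nu_j\Big(\frac1{K_j}+\sqrt{\frac{6\Delta^2\nu_j}{GK_j}}\Big)\le\frac{\nu_j}{24},
$$

because $K_j\ge48$ and $6\Delta^2\nu_j/(GK_j)\le864\,d\epsilon^2n/(GWA)\le48^{-2}$.

The last term of (11) is therefore at most $\epsilon T/2$. Also $(P-1)G\le TG/n\le\epsilon T/4$. Averaged over the random game, the expected regret is at least

$$
\frac{\epsilon T}4=\frac{c_0\Psi}{4d^2}.
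$$

Some game in the family has at least this expected regret, which proves Theorem 4.7. ∎
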